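# Covered 2-Slope Dual-Feasible Functions: A Smallest Counterexample and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köppe and Wang conjectured that a continuous piecewise linear maximal classical Dual-Feasible Function with two slopes, one of them 0, is extreme if it has no uncovered interval. We show that this holds for functions with at most 11 pieces and fails for 13, the next possible number. Up to affine isomorphism, every rational polytope is the minimal face of such a function. On suitable grids $\frac1q\mathbb Z$ with $q=O(k\log^2k)$, the face can have dimension at least $k$, and an extreme function of this type can have exactly $k\ge2$ covered components. Both grid bounds are optimal up to the logarithmic factor.

## 1 Introduction

A *classical Dual-Feasible Function* (DFF) is a function $\phi\colon[0,1]\to[0,1]$ that maps every finite family of numbers with sum at most 1 to another such family. DFFs give lower bounds and valid inequalities for packing problems; see the monograph [1]. The strongest ones are the *extreme* DFFs, the extreme points of the convex set of *maximal* (non-dominated) DFFs.

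In the related Gomory–Johnson model, every continuous piecewise linear minimal function with two slopes is extreme [6]. Köppe and Wang [9] proved an analogue for DFFs on the whole real line with one slope equal to 0. On $[0,1]$, the same authors [8] found two obstacles, using the algorithmic theory of covered intervals [2, 7]. First, a 2-slope function may have an uncovered interval. Second, even without one, it may have more than two covered components: their computer-based search produced an extreme 2-slope function with three. They conjectured that only the first obstacle affects extremality.

**Conjecture** ([8, Appendix F]). Let $\phi$ be a continuous piecewise linear maximal classical DFF with exactly two slope values, one of which is 0. If $\phi$ has no uncovered interval, then $\phi$ is extreme.

To our knowledge, the conjecture has remained open, and three is the largest number of covered components reported for an extreme 2-slope DFF.

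The purpose of this paper is to determine how badly the 2-slope theorem fails under these hypotheses. After the preparations of Section 2, we show in Section 3 that the conjecture is true for up to 11 pieces and false for 13. In Section 4, we introduce a conversion from certain linear systems to covered 2-slope functions. In Section 5, we use it to show that, for rational breakpoints, the minimal faces of these functions are exactly the rational polytopes, up to affine isomorphism. The conjecture predicted a single point. In Section 6, we show that the dimension of the face, and the number of covered components of an extreme function, can be almost linear in the grid size.

Our conversion creates slack, fills in with two slopes, and symmetrizes. This general plan comes from the fill-in of [6] and its uses in [4, 9, 10]. In those papers a 2-slope theorem makes the result extreme, whereas we have to cover every interval while keeping a prescribed set of perturbations. Section 6 adapts Behrend's idea [5] of using the sum of the squares of the digits.

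## 2 Covered components of 2-slope functions

By [1, Theorem 2.1], a function $\phi\colon[0,1]\to[0,1]$ is a maximal DFF if and only if $\phi(0)=0$, $\phi$ is superadditive, and $\phi(x)+\phi(1-x)=1$. Such a function is nondecreasing. Given the symmetry condition, superadditivity is equivalent to
$$\phi(x)+\phi(y)+\phi(z)\le1\qquad\text{for } x,y,z\ge0,\ x+y+z=1.\tag{1}$$
We call $(x,y,z)$ *tight* if equality holds. The *minimal face* $\operatorname{face}(\phi)$ consists of the maximal DFFs $\psi$ such that $\phi+\epsilon(\phi-\psi)$ is maximal for some $\epsilon>0$. Thus $\phi$ is extreme if and only if $\operatorname{face}(\phi)=\{\phi\}$.

Throughout, a *2-slope function* is a continuous piecewise linear maximal DFF whose slope values are $0$ and some $s>0$. Its *pieces* are its maximal intervals of linearity. We call them *flats* (slope 0) and *ramps* (slope $s$). The first piece is a flat by superadditivity, and so is the last by symmetry. A function with $n$ ramps therefore has $2n+1$ pieces.

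For pieces $I,J,K$, the face $F(I,J,K)=\{(x,y): x\in I,\ y\in J,\ x+y\in K\}$ is *additive* if $\phi(x)+\phi(y)=\phi(x+y)$ on it. Its *projections* are its images under $x$, $y$ and $x+y$. We call $\phi$ *covered* if the projections of its two-dimensional additive faces cover $[0,1]$. Link two such faces if they have projections with a common interior point. The union of the projections over a connected class of faces is a *covered component*.

We use the Interval Lemma in the following form [3]: a continuous function that is additive on a two-dimensional convex polygon is affine, with one common slope, on its three projections. The next lemma is standard; compare [8, Appendices E and F].

**Lemma 2.1.** *Let $\phi$ be a 2-slope function and $\psi\in\operatorname{face}(\phi)$. Then $\psi$ is continuous, constant on each flat, and additive wherever $\phi$ is. It has a single slope on each covered component. If $\phi$ is covered and has breakpoints in $\frac1q\mathbb Z$, then $\operatorname{face}(\phi)$ is a rational polytope of dimension at most $q/2$.*

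*Proof.* Write $\phi=\alpha\psi+(1-\alpha)\psi'$ with $\psi'$ maximal and $0<\alpha<1$. For $x<y$ we have $0\le\alpha(\psi(y)-\psi(x))\le\phi(y)-\phi(x)$, which gives the first two claims. Additivity is inherited because both $\psi$ and $\psi'$ are superadditive. The Interval Lemma then gives the slopes.

In the last case, all projections have endpoints in $\frac1q\mathbb Z$, so $\psi$ interpolates its values on this grid. Hence $\operatorname{face}(\phi)$ is a face of the polytope of maximal DFFs that interpolate their grid values. This polytope is rational, since (1) need only be checked on the grid. Symmetry bounds its dimension. ∎

Let $I_i=[l_i,r_i]$, $1\le i\le n$, be the ramps from left to right. Put $T_i=\phi(r_i)$ and $T_0=0$. Let $c_i$ be the total length of the flats to the left of $I_i$, and $N$ the total length of all flats. Both sequences increase strictly, and
$$\phi(x)=s(x-c_i)\ \text{ on } I_i,\qquad s(1-N)=1,\qquad c_i+c_{n+1-i}=N,\qquad T_i+T_{n-i}=1.$$
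We call $(i,j,k)$ *active* if some tight triple lies in the interior of $I_i\times I_j\times I_k$. This does not depend on the order of the indices. Its *excess* is $e=T_i+T_j+T_k-1$.

**Lemma 2.2.**

(i) *The flats form one covered component.*

(ii) *An active triple satisfies $c_i+c_j+c_k=N$ and $0<e\le T_i-T_{i-1}$. The intervals $[r_\nu-e/s,\,r_\nu]$ for $\nu\in\{i,j,k\}$, and their mirror images under $x\mapsto1-x$, lie in one covered component.*

(iii) *Every projection of a two-dimensional additive face into a ramp is one of these intervals. Active triples with a common index belong to the same component.*

*Proof.* If $I$ is the first flat and $J$ is any flat, then $F(I,J,J)$ is additive. Its projections are $J$ and an interval starting at 0. This gives (i).

For $(x,y,z)\in I_i\times I_j\times I_k$ with sum 1, the left side of (1) equals $s(1-c_i-c_j-c_k)$. So for an active triple, $c_i+c_j+c_k=N$, all these points are tight, and $e=s(r_i+r_j+r_k-1)>0$. If $e>T_i-T_{i-1}$, then one of these points has $x=l_i$ and, say, $y<r_j$. Moving $x$ left along the flat and $y$ right by the same amount violates (1). Thus $e\le T_i-T_{i-1}$, and $x$ ranges exactly over $[r_i-e/s,r_i]$. The same holds for $y$ and $z$. The corresponding face projects to the ranges of $x$, $y$ and $1-z$, and permuting the indices gives (ii).

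The three pieces of a two-dimensional additive face have equal slopes. So a face that projects into a ramp comes from an active triple. Two active triples containing $i$ both cover an interval ending at $r_i$. This gives (iii). ∎

**Remark 2.3.** In [2, 7], covering also propagates along additive edges. For 2-slope functions this changes nothing. Along an edge, two coordinates of a tight triple move through pieces of equal slope, and the third, $z$, is fixed. Flats already form one component, and $z=0$ only expresses symmetry. If the moving coordinates are inside ramps and $z>0$, then (1) forces slope $s$ immediately to the left of $z$. The edge then lies in a two-dimensional additive face.

## 3 A smallest counterexample

**Theorem 3.1.**

(i) *Every covered 2-slope function with at most 11 pieces is extreme.*

(ii) *The linear interpolation $\phi$ of*
$$\phi\Bigl(\frac a{20}\Bigr)=\frac{\lfloor a/3\rfloor+\lfloor a/7\rfloor}{8},\qquad a=0,1,\dots,20,$$
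*is a covered 2-slope function with 13 pieces that is not extreme.*

*Proof.* *Part (i).* Here $n\le5$. We show that all ramps lie in one component. Then Lemma 2.1 and $\psi(1)=1$ force $\psi=\phi$ for all $\psi\in\operatorname{face}(\phi)$.

An active triple $(i,j,k)$ has $c_j+c_k<N$, so $j+k\le n$. In particular, the index $n$ never occurs, so no mirror image in Lemma 2.2 lies in $I_1$. Since $I_1$ is covered, some active triple $(1,j,k)$ has $e=T_1$, which means $j+k=n$.

If $(i,j,k)$ is active and $i\ge2$, then $e<T_i$, so $j+k<n$. Hence the only possible active triple without the index 1 is $(2,2,2)$, with $n=5$. We are done unless this triple is active and no active triple contains both 1 and 2.

In that case, the triple $(1,j,k)$ found above is $(1,1,4)$. The ramp $I_3$ is its own mirror image, so 3 occurs in an active triple, which can only be $(1,1,3)$. Then $2c_1+c_3=N=2c_1+c_4$, a contradiction.

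*Part (ii).* Let $\psi_1$ and $\psi_2$ interpolate $\lfloor a/3\rfloor/6$ and $\lfloor a/7\rfloor/2$ at the points $a/20$. These are the Burdet–Johnson functions $\phi_{BJ,1}$ of [1] with parameters $20/3$ and $20/7$. They are superadditive, and they are symmetric because 3 and 7 divide 21. Hence $\phi=\frac34\psi_1+\frac14\psi_2$ is maximal and not extreme.

Call $[\frac{a-1}{20},\frac a{20}]$ cell $a$. No $a\in\{1,\dots,20\}$ is divisible by both 3 and 7. So $\phi$ has slope $5/2$ on the cells $3,6,7,9,12,14,15,18$, which form six ramps, and slope 0 elsewhere. The values of $8\phi$ at the right ends of these cells are $1,2,\dots,8$. Therefore, for
$$(a,b,a+b)\in\{(3,3,6),\ (3,9,12),\ (3,15,18),\ (7,7,14)\},$$
the function $\phi$ is additive on the triangle $\{\frac1{20}(a-\xi,\,b-\eta):\xi,\eta\ge0,\ \xi+\eta\le1\}$. The projections of this triangle are the cells $a$, $b$ and $a+b$. All eight cells occur, so $\phi$ is covered. ∎

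The same formula on the real line has a third slope on cell 21. This is why the example does not contradict [9].

## 4 Conversion from linear systems

The general construction takes the following data as input.

**Definition 4.1.** A *system* consists of

- an integer $R\ge1$ and disjoint sets $S,Q\subseteq\{1,\dots,R\}$;
- a set $D\subseteq S\cup Q$ of *free* points;
- a subadditive *potential* $p\colon\{0,\dots,R\}\to\mathbb Q$ with $p(0)=0$ and all increments in $[0,2]$.

A *relation* is a triple $(a,b,c)\in S\times S\times Q$ with $a+b=c$ and $p(a)+p(b)=p(c)$. We require that every free point occurs in a relation. A *class* is a connected component of the hypergraph formed by the relations. It is *free* if it is contained in $D$.

A *solution* is a function $g\colon\{0,\dots,R\}\to\mathbb R$ with $g(0)=0$, whose jumps $\tau(a)=g(a)-g(a-1)$ vanish outside $D$, and which satisfies
$$\tau(a)=\tau(b)=\tau(c),\qquad g(a)+g(b)=g(c)\qquad\text{for every relation }(a,b,c).$$

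The potential serves to exclude unwanted coincidences $a+b=c$.

**Theorem 4.2.** *Let a system with $\kappa$ free classes and an integer $B\ge1$ be given. There are covered 2-slope functions $\phi$ and $\phi^*$ with rational breakpoints and the following properties.*

(i) *Each has $O(BR)$ pieces and exactly $\kappa+2$ covered components, and $\phi^*$ is extreme. If $p$ is integer-valued, each has its breakpoints in some grid $\frac1q\mathbb Z$ with $q=O(BR)$.*

(ii) *If $p$ is integer-valued, there is an injective affine map from the set of solutions with $\tau\ge-1$, $|g|\le B$ and $g(R)=0$ into $\operatorname{face}(\phi)$.*

(iii) *The map in (ii) is onto if every solution has $g(R)=0$ and every solution with $\tau\ge-1$ has $|g|\le B$.*

The detailed proof is in Appendices A and B. Each free point becomes a ramp, together with its mirror image, and each relation becomes an active triple. All other ramps are covered together with the first ramp. A solution multiplies the slope of the ramp of $a$ by $1+\tau(a)$.

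## 5 Minimal faces of covered functions

**Theorem 5.1.** *Up to affine isomorphism, the minimal faces of covered 2-slope functions with rational breakpoints are exactly the nonempty rational polytopes.*

We first encode a polytope by a sequence.

**Lemma 5.2.** *Let $P$ be a rational polytope of dimension $d\ge1$. There are linear forms $\lambda_1,\dots,\lambda_k$ on $\mathbb R^d$, including the coordinates, with $\lambda_1=\lambda_k=0$ and the following properties.*

(i) *Let $\gamma\in\mathbb R^k$ satisfy $\gamma_1=0$, and $\gamma_i+\gamma_j=\gamma_{i+j}$ whenever $\lambda_i+\lambda_j=\lambda_{i+j}$. Then there is $y\in\mathbb R^d$ with $\gamma_n=\lambda_n(y)$ for all $n$.*

(ii) *The set $\{y:\lambda_{n+1}(y)-\lambda_n(y)\ge-1\text{ for }1\le n<k\}$ is affinely isomorphic to $P$.*

*Proof.* After a rational affine change of coordinates, $P\subseteq\mathbb R^d$ has 0 in its interior. After shrinking by a suitable integer factor, $P\subseteq[-1,1]^d$, and $P$ is defined by finitely many inequalities $\ell(y)\le1$ with nonzero integer forms $\ell$.

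For a large integer $C$, put $\lambda_{C+2i}=y_i$ and $\lambda_{C-2i}=-y_i$ for $1\le i\le d$. Write each $\ell$ as $\lambda_{a_1}+\dots+\lambda_{a_r}$, with the $a_j$ among these $2d$ positions. For this $\ell$, choose a large $n_0$, let $n_j=n_{j-1}+a_j$, and define a *run* by
$$\lambda_n=\lambda_{a_1}+\dots+\lambda_{a_j}\quad(n_j\le n<n_{j+1},\ 1\le j<r),\qquad\lambda_{n_r}=\ell.$$
All remaining positions are *idle* and carry the zero form.

Choose $C$ and the successive values of $n_0$ so large that the runs lie beyond $2C$, each $n_0$ lies beyond the previous run, and more than half of every initial segment $\{1,\dots,n\}$ is idle. End the sequence at an idle position $k$ after the last run.

By the pigeonhole principle, every idle $n\ge2$ is a sum of two idle positions. So in (i), $\gamma$ vanishes at all idle positions, by induction. Put $y_i=\gamma_{C+2i}$. Since $2C$ is idle, $\gamma_{C-2i}=-y_i$. Along a run we have $\gamma_{n_j}=\gamma_{n_{j-1}}+\gamma_{a_j}$, and $\gamma_{n+1}=\gamma_n+\gamma_1$ between these positions. This proves (i).

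The differences $\lambda_{n+1}-\lambda_n$ are $0$, $\pm y_i$ and $-\ell$, and each $-\ell$ occurs. This proves (ii). ∎

*Proof of Theorem 5.1.* One inclusion is Lemma 2.1. A point is realized by any $\phi^*$ from Theorem 4.2. So let $\dim P\ge1$, and take the forms of Lemma 5.2. We build a system with $p=0$, first with rational positions.

For $1\le n<k$, the set $S$ contains points $u_n,u_n',x_n,v_n$ at distance less than $\frac1{20}$ from
$$n+\tfrac12,\qquad 2k,\qquad 2k+n,\qquad 4k,$$
respectively, with $u_n'$ strictly increasing and $v_n$ strictly decreasing in $n$. For each pair $(i,j)$ with $\lambda_i+\lambda_j=\lambda_{i+j}$, it also contains points $a_{ij},b_{ij}$ at distance less than $\frac1{20}$ from $i,j$. The set $Q$ consists of the points
$$x_n'=u_n+u_n',\qquad w_n=x_n+v_n,\qquad c_{ij}=a_{ij}+b_{ij}.\tag2$$

The points of $S$ are independent parameters ranging over a nonempty open set. By avoiding finitely many hyperplanes, we can choose them rational, with all points distinct and with (2) as the only relations, up to the order of the summands. Multiplication by a common denominator makes them integers, and we let $R$ be the largest point. All points except the $a_{ij},b_{ij},c_{ij}$ are declared free. The free points are ordered as
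$$u_1<\dots<u_{k-1}<u_1'<\dots<u_{k-1}'<x_1<x_1'<\dots<x_{k-1}<x_{k-1}'<v_{k-1}<\dots<v_1<w_1<\dots<w_{k-1}.$$

Let $g$ be a solution. Put $\gamma_1=0$ and $\gamma_{n+1}=g(u_n)$. The third family in (2) says that $\gamma_i+\gamma_j=\gamma_{i+j}$ for the chosen pairs. So $\gamma_n=\lambda_n(y)$ for a unique $y$, and $\gamma_k=0$.

By the first family, the jump at each of $u_n,u_n',x_n'$ is $\tau_n=\gamma_{n+1}-\gamma_n$. Hence $g(u_n')=\gamma_{n+1}$ and $g(x_n')=2\gamma_{n+1}$. It follows that the jump at $x_n$ is also $\tau_n$. By the second family, so are the jumps at $v_n$ and $w_n$. Thus $y$ determines $g$.

Conversely, for any $y$, these jumps give
$$g(x_n)=\gamma_n+\gamma_{n+1},\qquad g(v_n)=-\gamma_n,\qquad g(w_n)=\gamma_{n+1},$$
so all relations hold. The solutions are therefore in linear bijection with $y\in\mathbb R^d$, and all have $g(R)=\gamma_k=0$. Those with $\tau\ge-1$ form an affine copy of $P$, so they are bounded by some integer $B$. Theorem 4.2 (ii) and (iii) complete the proof. ∎

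## 6 Functions on a grid

By Lemma 2.2, a 2-slope function with $k$ covered components has at least $k-1$ ramps. So it has at least $2k-1$ pieces, and breakpoints in $\frac1q\mathbb Z$ require $q\ge2k-1$. By Lemma 2.1, a covered function with a $k$-dimensional minimal face requires $q\ge2k$. These bounds are nearly attained.

**Theorem 6.1.** *For every $k\ge2$, there are covered 2-slope functions of each of the following kinds:*

(i) *an extreme function with exactly $k$ covered components and $O(k)$ pieces;*

(ii) *an extreme function with exactly $k$ covered components and breakpoints in $\frac1q\mathbb Z$ for some $q=O(k\log^2k)$;*

(iii) *a function with $\dim\operatorname{face}(\phi)\ge k$ and breakpoints in $\frac1q\mathbb Z$ for some $q=O(k\log^2k)$.*

We pack $k$ copies of a small system into a short interval, and keep them from interacting by a potential. The potential comes from the next lemma.

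**Lemma 6.2.** *There are a set $A$ of $k$ nonnegative integers with $\max A\le2k(1+\log_2k)^2$ and a function $f\colon A\to\mathbb Z$ with $0\le f(t)\le2t$ such that*
$$\sum_{j=1}^rf(t_j)+28\,\Bigl|\sum_{j=1}^rt_j-rt\Bigr|>rf(t)\tag3$$
*whenever $1\le r\le3$, $t,t_1,\dots,t_r\in A$, and some $t_j\ne t$. If $f$ may take rational values, one can take $A=\{0,\dots,k-1\}$.*

*Proof.* Put $e=\sum_jt_j-rt$. In the rational case, take $f(t)=t^2/k$ and use the identity $\sum_jt_j^2-rt^2=\sum_j(t_j-t)^2+2te$.

In the integer case, let $C_0=1$ and $C_{i+1}=8C_i^2$. Then
$$\sum_{i<h}(2C_i-1)C_i=\sum_{i<h}(C_{i+1}/4-C_i)\le C_h/4.\tag4$$
Consider the numbers $t=\sum_it^{(i)}C_i$ with integer digits $0\le t^{(i)}<2C_i$. The digits are unique by (4). Put $f(t)=\sum_i(t^{(i)})^2$, which is at most $2t$.

Let $e_i=\sum_jt_j^{(i)}-rt^{(i)}$. Then $e=\sum_ie_iC_i$ and $|e_i|\le3(2C_i-1)$. If $h$ is the largest index with $e_h\neq0$, then (4) gives $\sum_{i<h}|e_i|C_i\le\frac34C_h$. Hence $\sum_i|e_i|C_i\le7|e|$, which also holds if all $e_i$ vanish. Therefore
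$$\sum_jf(t_j)-rf(t)=\sum_{i,j}\bigl(t_j^{(i)}-t^{(i)}\bigr)^2+2\sum_it^{(i)}e_i\ge1-28|e|.$$

Exactly $N_h=\prod_{i<h}2C_i=C_h/4^h$ of our numbers use only digits with $i<h$. Since $N_{h+1}\ge2N_h^2$, we have $2N_h\ge2^{2^h}$. Choose $h$ with $N_h\le k<N_{h+1}$, and let $A$ consist of the $k$ smallest numbers. Then
$$\max A<\lceil k/N_h\rceil C_h\le2k\,4^h\le2k(1+\log_2k)^2.\qquad∎$$

*Proof of Theorem 6.1.* Take either pair $(A,f)$ from Lemma 6.2. Put $H=34\max A+2$, $Z=7H$ and $R=11Z$. For $t\in A$, let
$$u=3Z+34t,\qquad v=4Z+34t,\qquad w=2u+v.$$
*Copy $t$* consists of the ten points that occur in
$$\begin{aligned}(u+1)+(u+1)&=2u+2,&\qquad(2u+1)+(v+2)&=w+3,\\(u+2)+(u+2)&=2u+4,&(2u+3)+(v+1)&=w+4.\end{aligned}\tag5$$
The summands belong to $S$ and the right-hand sides to $Q$. Different copies are disjoint.

Call $u,u+1,u+2,v,v+1,v+2$ the *generators of index $t$*, and give each the cost $f(t)$. Define
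$$p_0(y)=\min_\Gamma\Bigl(\operatorname{cost}(\Gamma)+\Bigl|y-\sum\Gamma\Bigr|\Bigr),\qquad p(y)=p_0(y)+y,$$
where $\Gamma$ ranges over the finite multisets of generators, including the empty one. The function $p_0$ is subadditive and 1-Lipschitz, and $p_0(0)=0$. So $p$ is a potential, and it is integer-valued if $f$ is.

A point $y$ of copy $t$ is a sum of $r\le3$ generators of index $t$. It lies in $[\mu Z,\mu Z+3H]$ for some $\mu\in\{3,4,6,10\}$. We claim that $p_0(y)=rf(t)$, and that every optimal $\Gamma$ uses only the index $t$.

Suppose that $\Gamma$ has $n_1$ elements in $[3Z,3Z+H]$ and $n_2$ in $[4Z,4Z+H]$.

- If $3n_1+4n_2\ne\mu$, then $|y-\sum\Gamma|\ge Z-3H>3f(t)$. In the case $3n_1+4n_2<\mu$, this uses that $\Gamma$ has at most three elements.
- If $3n_1+4n_2=\mu$, then $\mu$ determines $n_1$ and $n_2$, so $\Gamma$ has $r$ elements. Let their indices be $t_1,\dots,t_r$, and put $e=\sum_j t_j-rt$. Then $|y-\sum\Gamma|\ge\max(0,34|e|-6)\ge28|e|$.

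The claim now follows from (3).

If $(a,b,c)$ is a relation, then joining the representations of $a$ and $b$ gives an optimal multiset for $c$. So the three points belong to one copy. Within a copy, the only equations $a+b=c$ with $a,b\in S$ and $c\in Q$ are those in (5), and they are relations by the claim. Hence there are exactly $4k$ classes.

*Parts (i) and (ii).* Let $D$ be the union of $k-2$ classes, and take $\phi^*$ from Theorem 4.2 with $B=1$. The rational choice of $f$ has $R=O(k)$ and gives (i). The integer choice has $R=O(k\log^2k)$ and gives (ii).

*Part (iii).* Use the integer choice and $D=S\cup Q$. For $\theta\in[-1,1]^A$, define $g$ on copy $t$ by
$$g(u+1)=g(2u+1)=g(2u+3)=g(w+3)=\theta_t,\qquad g(2u+2)=2\theta_t,\qquad g(v+1)=-\theta_t,$$
and let $g=0$ elsewhere. The jump is $\theta_t$ at all points in the first row of (5), and $-\theta_t$ at all points in the second row. All four equations $g(a)+g(b)=g(c)$ hold. So Theorem 4.2 (ii), with $B=2$, embeds a $k$-dimensional cube in $\operatorname{face}(\phi)$. ∎

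We do not know whether the logarithmic factors in (ii) and (iii) can be removed.

## Appendix A. Functions with ramps of equal length

Let $0=\beta(0)<\beta(1)<\dots<\beta(m)$, with $m\ge2$, be a subadditive sequence of integers satisfying $\beta(t)+\beta(m-t)=\beta(m)$. Put $q=2\beta(m)-1$ and
$$I_t=\Bigl[\frac{2\beta(t)-1}q,\frac{2\beta(t)}q\Bigr],\qquad1\le t\le m-1.$$
These intervals are disjoint, and $I_{m-t}=1-I_t$.

Consider weights $h_t=h_{m-t}\ge0$ with sum $m-1$. Let $\psi_h$ be the continuous function that vanishes at 0, rises linearly by $h_t/(m-1)$ on $I_t$, and has slope 0 elsewhere. Put $G(t)=h_1+\dots+h_t$, so that $G(t)+G(m-1-t)=m-1$. We write $\phi_\beta$ for the function with all $h_t=1$.

**Lemma A.1.**

(i) *The function $\psi_h$ is a maximal DFF if, for all $i,j,k\in\{0,\dots,m-1\}$,*
$$\beta(i)+\beta(j)+\beta(k)<\beta(m)\ \Longrightarrow\ G(i)+G(j)+G(k)\le m-1.\tag6$$
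*This holds for $\phi_\beta$, which is therefore a 2-slope function.*

(ii) *A triple of positive indices is active for $\phi_\beta$ if and only if $i+j+k=m$ and $\beta(i)+\beta(j)+\beta(k)=\beta(m)$. An active triple covers its three ramps entirely.*

(iii) *Let $\beta^*(t)=\beta(t)+\beta(1)t$. Then $\phi_{\beta^*}$ has the same active triples as $\phi_\beta$. It is extreme if $\phi_\beta$ is covered.*

*Proof.* *Part (i).* The function is symmetric, and it suffices to check (1) for $x,y,z\in\frac1q\mathbb Z$. Let $i,j,k$ count the intervals $I_t$ that end at or before $x,y,z$. Then $2(\beta(i)+\beta(j)+\beta(k))\le q$, so (6) gives (1). If $i+j+k\ge m$, then monotonicity and subadditivity give $\beta(i)+\beta(j)+\beta(k)\ge\beta(m)$. So (6) holds for $G(t)=t$.

*Part (ii).* Consider three points at distances $\xi_1/q,\xi_2/q,\xi_3/q$ to the left of the right ends of $I_i,I_j,I_k$, where $0<\xi_\nu<1$. They sum to 1 exactly when
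$$\xi_1+\xi_2+\xi_3=2(\beta(i)+\beta(j)+\beta(k))-q.$$
The right side is an odd integer, so both sides must equal 1. Tightness then reads $i+j+k-1=m-1$. The excess is $1/(m-1)$, the full height of a ramp.

*Part (iii).* The first claim follows from (ii). For $2\le t\le m-1$,
$$\beta^*(t)\le\beta^*(1)+\beta^*(t-1)<\beta^*(t+1).$$
So the right ends of ramps 1 and $t-1$ add up to a point of the flat after ramp $t$, and $\phi_{\beta^*}$ is additive at this pair. By Lemma 2.1, every member of the minimal face has the form $\psi_h$ with $G(1)+G(t-1)=G(t)$. Hence all $h_t$ equal 1. ∎

## Appendix B. Detailed proof of Theorem 4.2

Put
$$W=12B,\qquad E=5W+2,\qquad L=6(E+1),\qquad M=4R,\qquad m=ML.$$
Note that $E$ is even and $E+1$ is divisible by 3.

**Step 1: Extension of the potential.** Let $p(J)=p(R)$ for $R\le J\le2R$, and $p(J)=2p(R)-p(M-J)$ for $2R\le J\le M$. The increments stay in $[0,2]$, and we claim that
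$$p(J_1)+p(J_2)+p(J_3)\ge p(M)\qquad\text{if }J_1+J_2+J_3=M.\tag7$$
If, say, $J_3\ge2R$, this is the subadditivity of $J\mapsto p(\min(J,R))$, which holds because $p$ is subadditive and nondecreasing on $\{0,\dots,R\}$. Otherwise two of the $J_\nu$ are at least $R$, and they already contribute $2p(R)=p(M)$.

Call the elements of $S\cup(M-Q)$ *valleys*. Three valleys with sum $M$ are, up to order, $(a,b,M-c)$ with $a,b\in S$, $c\in Q$ and $a+b=c$. They give equality in (7) exactly when $(a,b,c)$ is a relation.

**Step 2: The sequence.** We define a word $\omega_1\cdots\omega_m$ and put
$$\pi(t)=\omega_1+\dots+\omega_t,\qquad\beta(t)=\pi(t)+4t.$$
Exponents denote repetition. For $J\in S$, the $2(E+1)$ letters $\omega_{JL-E},\dots,\omega_{JL+E+1}$ are
$$0\,(1,-3)^{E/2}\mid0\,1^E\quad\text{if }J\in D,\qquad\qquad0\,(1,-3)^{E/2}\mid1^E\,0\quad\text{if }J\notin D.$$
The bar marks the index $JL$. For $J\in Q$ we use the reversed word. Each of these words has sum 0.

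For $0\le J<2R$, the number of letters still undefined between the indices $JL$ and $(J+1)L$ is divisible by 3 and is at least $4(E+1)$. Fill them with blocks $(1,x,1)$, where $x\in[-2,1]$ is rational, so that their total sum is $W(p(J+1)-p(J))$. For $J=0$, begin with $E$ blocks $(1,1,1)$ that do not count toward this sum. There is enough room, because the required sum lies in $[0,2W]$ and $2W\le E$. If $p$ is integer-valued, choose all $x$ to be integers.

Finally, put $\omega_{m+1-t}=\omega_t$. Then $\pi(t)+\pi(m-t)=\pi(m)=6E+Wp(M)$, and $\pi(t)=t$ for $t\le3E$. The increments of $\beta$ lie in $[1,5]$.

Call an index $t\in\{1,\dots,m-1\}$ *free* if $t=JL$ or $t=m-JL$ with $J\in D$. By construction,
$$\{\omega_t,\omega_{t+1}\}=\{-3,0\}\ \text{ if $t$ is free},\qquad1\in\{\omega_t,\omega_{t+1}\}\ \text{ otherwise}.\tag8$$

For $3E\le t\le m$, write $t=JL+u$ with $J$ an integer and $|u|\le L/2$, and put $d(t)=\pi(t)-2E-Wp(J)$. If $J$ is a valley and $|u|\le E$, the displayed words give
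$$d(t)=0\ \ (u=0),\qquad d(t)\ge\max(2,|u|)\ \ (u<0),\qquad d(t)\ge u-1\ \ (u>0).\tag9$$
The partial sums of a reversed word, and those of a sequence of blocks, are at least $-1$. Hence in all other cases
$$d(t)\ge E-2W-1>3W.\tag{10}$$

**Step 3: Triples with small slack.** For indices $i_1,i_2,i_3$, put
$$\delta=m-\sum_\nu i_\nu,\qquad\Delta=\sum_\nu\pi(i_\nu)-\pi(m).$$
Then $\sum_\nu\beta(i_\nu)-\beta(m)=\Delta-4\delta$. If all $i_\nu>3E$, write $i_\nu=J_\nu L+u_\nu$ as above. Then
$$\Delta=\sum_\nu d(i_\nu)+W\Bigl(\sum_\nu p(J_\nu)-p(M)\Bigr).\tag{11}$$

*Claim.* Suppose that all $i_\nu>3E$, that $0\le\delta\le3B$, and that $\Delta<W$. Then the $J_\nu$ are valleys with sum $M$, we have $|u_\nu|\le3W$ and $\sum_\nu u_\nu=-\delta$, and all four terms of (11) are nonnegative.

Indeed, $(M-\sum_\nu J_\nu)L=\sum_\nu u_\nu+\delta$ has absolute value less than $2L$. So $|M-\sum_\nu J_\nu|\le1$, and by (7) the last term of (11) is at least $-2W$. Since $d\ge0$, each $d(i_\nu)$ is less than $3W$. By (9) and (10), each $J_\nu$ is a valley and $|u_\nu|\le3W$. Now $|\sum_\nu u_\nu+\delta|\le9W+3B<L$, so $\sum_\nu J_\nu=M$. With (7), the claim follows.

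**Step 4: Proof of part (i).** Consider a triple with $\delta=0$.

Suppose first that one index, say $i_1$, is at most $3E$. Then
$$\Delta=i_1-\bigl(\pi(i_1+i_2)-\pi(i_2)\bigr)\ge0,$$
because no letter exceeds 1. If $\Delta=0$ and the indices are positive, then $\omega_{i_2+1}=\omega_{i_1+i_2}=1$. By (8) and symmetry, none of the three indices is then free.

Suppose next that all indices exceed $3E$. The claim gives $\Delta\ge0$. If $\Delta=0$, then no $u_\nu$ is negative by (9), so all $u_\nu$ vanish. Thus, by Step 1, equality holds exactly for the permutations of $(aL,bL,m-cL)$, where $(a,b,c)$ is a relation.

It follows that $\beta$ is subadditive. If $p$ is not integer-valued, multiply $\beta$ by a common denominator. Let $\phi=\phi_\beta$ and $\phi^*=\phi_{\beta^*}$. By Lemma A.1, their active triples are the positive triples with $\delta=\Delta=0$.

If $1\le t\le m-2$ and $\omega_{t+1}=1$, then $(1,t,m-1-t)$ is active. This triple puts ramps $t$ and $t+1$ in the component of ramp 1. By (8), and since $\omega_2=\omega_{m-1}=1$, all non-free ramps are covered and lie in this component.

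Each free ramp is covered by a relation, and it occurs only in active triples that come from relations. So each free class gives one further component, while every other class joins the component of ramp 1. With the flats, there are $\kappa+2$ components.

The function $\phi^*$ is extreme by Lemma A.1 (iii). Both functions have $2m-1=O(BR)$ pieces. For integer-valued $p$, we have $\beta(m)\le5m$ and $\beta^*(m)\le10m$, which bounds the grid sizes.

**Step 5: Proof of part (ii).** Let $g$ be a solution with $\tau\ge-1$, $|g|\le B$ and $g(R)=0$. Put $h_{JL}=h_{m-JL}=1+\tau(J)$ for $J\in D$, and $h_t=1$ for non-free $t$. These weights are nonnegative and symmetric, and their sum is $m-1$.

Let $\eta(t)=G(t)-t$, and extend $g$ by zero beyond $R$. Then
$$\eta(t)=g(\lfloor t/L\rfloor)\quad(t\le m/2),\qquad\eta(m-1-t)=-\eta(t),\tag{12}$$
so $|\eta|\le B$.

We verify (6). Suppose that $\sum_\nu\beta(i_\nu)<\beta(m)$. Then $\Delta<4\delta$, and $\delta\ge1$ by Lemma A.1 (i).

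*Case 1: one index, say $i_1$, is at most $3E$.* Here $\beta(i_1)=5i_1$ and $G(i_1)=i_1$. With $l=m-i_3$, we have $\beta(l)-\beta(i_2)>5i_1$.

The increments of $\beta$ are at most 5. Free indices are never adjacent, and the two increments at a free index are 1 and 4. So the non-free indices strictly between $i_2$ and $l$ divide $[\beta(i_2),\beta(l)]$ into parts of length at most 5. There must be at least $i_1$ such indices. Therefore
$$G(i_1)+G(i_2)\le G(l-1)=m-1-G(i_3).$$

*Case 2: all indices exceed $3E$.* We must show that $\sum_\nu\eta(i_\nu)\le\delta-1$. This is clear if $\delta>3B$.

Otherwise $\Delta<4\delta\le W$, and the claim applies. The last term of (11) is a nonnegative integer multiple of $W$, so it is zero. Thus, up to order, $(J_1,J_2,J_3)=(a,b,M-c)$ for a relation $(a,b,c)$.

Let $\tau$ be the common jump at $a,b,c$, and let $n$ be the number of negative $u_\nu$. Since $\sum_\nu u_\nu=-\delta$, we have $n\ge1$. By (12), the values of $\eta$ at $aL$, $bL$ and $m-cL$ are $g(a)$, $g(b)$ and $\tau-g(c)$. Each of them drops by $\tau$ if the offset $u_\nu$ is negative, and is unchanged otherwise. Hence
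$$\sum_\nu\eta(i_\nu)=(1-n)\tau\le n-1.$$
It remains to check that $n\le\delta$. This is clear for $n=1$ and for $n=3$. For $n=2$, (9) and (11) give $4\le\Delta<4\delta$, so $\delta\ge2$.

Thus $\psi_h$ is maximal. The map $g\mapsto\psi_h$ is affine and injective, and it sends 0 to $\phi$. For small $\epsilon>0$, the solution $-\epsilon g$ satisfies the same hypotheses. So $\psi_h\in\operatorname{face}(\phi)$.

**Step 6: Proof of part (iii).** Let $\psi\in\operatorname{face}(\phi)$. By Lemma 2.1 and Step 4, $\psi=\psi_h$ for weights $h$ that are constant on each covered component. In particular, $h_t=h_1$ for non-free $t$.

Put $\tau(J)=h_{JL}-h_1$ for $1\le J\le R$, and let $g$ be the sequence of partial sums of $\tau$. Then $G(JL)=h_1JL+g(J)$.

For a relation $(a,b,c)$, the ramps $aL$, $bL$ and $cL$ lie in one component, so the three jumps agree. The right ends of the first two ramps add up to the right end of the third, and $\phi$ is additive at this pair. Hence $G(aL)+G(bL)=G(cL)$, that is, $g(a)+g(b)=g(c)$.

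So $g$ is a solution, and $g(R)=0$ by hypothesis. Since the weights sum to $m-1$, we get $h_1=1$. Then $h\ge0$ gives $\tau\ge-1$, and so $|g|\le B$. Therefore $\psi$ is the image of $g$. ∎
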